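\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\rk}{rk}

\title{On the deterministic complexity of locating approximate Karush--Kuhn--Tucker points of Lipschitz problems in fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tuyen, Yao and Wen (Optim Lett 13:163--174, 2019) used Mordukhovich subdifferentials to formulate an approximate Karush--Kuhn--Tucker (AKKT) condition for locally Lipschitz multiobjective problems. We study how many oracle calls a deterministic algorithm needs to come within distance $\delta$ of a point with AKKT residual at most $\eps\le1/4$ and infeasibility at most $\theta$. The dimension $n\ge2$ is fixed, the data are $1$-Lipschitz, and a feasible point is given from which the objectives cannot all decrease by more than $\Delta$. No constraint qualification is assumed. Let $L=\log_2(\Delta/(\eps\delta))\ge3$. For fixed $\theta$ and $\Delta$, we show that $O(\eps^{1-n}L^{(n+1)/2})$ function values suffice. We prove that this is optimal up to a factor $2^{O(\sqrt{\log(L/\eps)})}$, already for unconstrained scalar problems and for any local oracle. In particular, for fixed $\eps$, $\theta$ and $\Delta$ the deterministic complexity is $(\log(1/\delta))^{(n+1)/2+o(1)}$.
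\end{abstract}

\section{Introduction}

Without a constraint qualification, a local minimizer may violate the Karush--Kuhn--Tucker (KKT) conditions, but it is still a limit of points that satisfy them approximately. For smooth problems, this approximate KKT (AKKT) condition and its variants owe their importance to algorithms: they describe the limit points of augmented Lagrangian methods and justify the usual stopping tests; see \cite{AHM,AMS,BM}. Giorgi, Jim\'enez and Novo \cite{GJN} carried the theory over to smooth multiobjective problems.

\medskip
Tuyen, Yao and Wen \cite{TYW} then treated locally Lipschitz data by means of Mordukhovich subdifferentials; see also \cite{Meh}. They proved that their AKKT condition holds at every local weak efficient solution, and they hoped that it would help to compute approximate solutions. Here nonsmoothness is a serious obstacle. No finite algorithm can be guaranteed to return a point with a small subgradient, even for a convex function of one variable \cite{KS2}. It is therefore natural to ask for a point within distance $\delta$ of a point with residual at most $\eps$. Kornowski and Shamir showed that this requires exponentially many queries in the dimension $n$ \cite{KS1}, and $\Omega(\log(1/\delta))$ queries when $n=1$ \cite{KS2}.

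Much of the literature deals instead with the weaker notion of Goldstein stationarity. Randomized methods reach it with $O(\delta^{-1}\eps^{-3})$ queries \cite{Zhang,CMO}, which is optimal when the dimension is unrestricted \cite{K1}. Deterministic methods need exponentially many queries in $n$ \cite{DY,K2}, and constraints are considered in \cite{GJ}. A Goldstein stationary point, however, need not be close to any point with a small residual. For the original task in a fixed dimension $n\ge2$, we know of no published upper bound that is polylogarithmic in $1/\delta$, and of no published lower bound that grows faster than $\log(1/\delta)$.

\medskip
This leads to the following question: {\em How many evaluations of Lipschitz data are needed to locate an approximate KKT point with prescribed accuracy?} We answer it for deterministic algorithms in every fixed dimension $n\ge2$. Suppose that the data are $1$-Lipschitz and that a feasible point is known from which the objectives cannot all decrease by more than $\Delta$. Fix $\Delta$ and the feasibility tolerance. If $\eps\le1/4$ and $L=\log_2(\Delta/(\eps\delta))\ge3$, then the number $\NN$ of queries needed satisfies
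\[
c\,\eps^{1-n}L^{(n+1)/2}\,2^{-C\sqrt{\log(L/\eps)}}\ \le\ \NN\ \le\ C\,\eps^{1-n}L^{(n+1)/2}.
\]
The upper bound holds for any number of objectives and constraints. It needs no constraint qualification and uses only function values. The lower bound already holds for one objective and no constraints, with an oracle that reveals the function on a neighborhood of each query.

The exponent $(n+1)/2$ arises as follows. There are about $L$ scales, and each may use up $\eps/L$ of the residual, which calls for sampling hypersurfaces with relative mesh $\eps/L$. But a descent path that turns by an angle $\alpha$ becomes longer only by a factor $1+O(\alpha^2)$. The fine mesh is thus needed only in a cone of aperture $L^{-1/2}$, at a cost of $(\sqrt L/\eps)^{n-1}$ evaluations per scale.

Our algorithm builds on the trapping methods for functions with Lipschitz gradient \cite{Vav,BMi,HZ}. It is closest to that of Hollender and Zampetakis \cite{HZ}, whose invariant is of Ekeland type \cite{Eke}. A uniform mesh would give the exponent $n$. We reach $(n+1)/2$ by successive perturbations in the spirit of Borwein and Preiss \cite{BP}, which we obtain by moving the apex of a single cone. The lower bounds use several earlier ideas: hidden channels \cite{KS1}, adversaries for local search on graphs \cite{LTT}, the rebuilding schedule of Bentley and Saxe \cite{BS}, and orthogonal perturbations at many scales, as in the solution of the gradient problem \cite{Buc}.

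\medskip
Section \ref{sec:pre} collects the facts about subdifferentials that we need. Section \ref{sec:main} contains the algorithm and the lower bounds.

\section{Preliminaries}\label{sec:pre}

Throughout, $n\ge2$ and logarithms are to base $2$. From now on, $c$ and $C$ denote positive constants that depend only on $n$ and may change from line to line. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$, and distances are Euclidean. We write $\BB(x,\rho)$ for a closed ball, $\bd\Omega$ for the boundary of $\Omega$, and $t_+$ for $\max\{t,0\}$.

\begin{definition}(See \cite{Mor})
Let $\varphi\colon\R^n\to\R$ be locally Lipschitz. A vector $\xi$ is a {\em Fr\'echet subgradient} of $\varphi$ at $x$ if $\varphi(x')\ge\varphi(x)+\langle\xi,x'-x\rangle+o(\|x'-x\|)$ as $x'\to x$. The {\em Mordukhovich subdifferential} $\partial\varphi(y)$ is the set of all limits of Fr\'echet subgradients at points $x^k\to y$.
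\end{definition}

\begin{proposition}\label{prop:calc}{\rm(See \cite[Corollary 1.81, Proposition 1.114, Theorems 3.36, 3.41 and 3.46]{Mor} and \cite{TYW})}
Let $\varphi,\varphi_1,\varphi_2,\dots$ be locally Lipschitz on $\R^n$.
\begin{enumerate}
\item[\rm(i)] The graph of $\partial\varphi$ is closed. If $\varphi$ is $\ell$-Lipschitz, then $\partial\varphi(y)\subset\BB(0,\ell)$. If $y$ is a local minimizer of $\varphi$, then $0\in\partial\varphi(y)$.
\item[\rm(ii)] $\partial(\varphi_1+\varphi_2)(y)\subset\partial\varphi_1(y)+\partial\varphi_2(y)$, and $\partial(t\varphi)(y)=t\,\partial\varphi(y)$ for $t\ge0$.
\item[\rm(iii)] Every element of $\partial(\max_{l\le p}\varphi_l)(y)$ lies in $\sum_l\lambda_l\partial\varphi_l(y)$ for some $\lambda\in\R^p_+$ with $\sum_l\lambda_l=1$.
\item[\rm(iv)] $\partial(\varphi_+^2)(y)\subset2\varphi(y)_+\partial\varphi(y)$ and $\partial(\varphi^2)(y)\subset2|\varphi(y)|\,[\partial\varphi(y)\cup\partial(-\varphi)(y)]$.
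\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:slope}
Let $\varphi$ be locally Lipschitz, let $\mathcal U$ be a compact set of unit vectors and let $s\ge0$. Suppose that for every $x$ near $y$ there is $u\in\mathcal U$ with $\varphi(x+\zeta u)\le\varphi(x)-s\zeta$ for all small $\zeta>0$. Then every $\xi\in\partial\varphi(y)$ satisfies $\langle\xi,u\rangle\le-s$ for some $u\in\mathcal U$. In particular, $\|\xi\|\ge s$.
\end{proposition}
\begin{proof}
The conclusion holds for Fr\'echet subgradients at points near $y$, and it passes to limits because $\mathcal U$ is compact.
\end{proof}

\section{Main results}\label{sec:main}

Let $f\colon\R^n\to\R^p$, $g\colon\R^n\to\R^m$ and $h\colon\R^n\to\R^r$, where $p\ge1$ and $m,r\ge0$. We consider the problem
\begin{equation}\label{MOP}
\min\nolimits_{\R^p_+}f(x)\quad\text{subject to}\quad g_i(x)\le0\ \ (i=1,\dots,m),\quad h(x)=0.\tag{MOP}
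\end{equation}
Its infeasibility is $V(x):=\big(\sum_ig_i(x)_+^2+\sum_jh_j(x)^2\big)^{1/2}$. The residual introduced in \cite{TYW} is
\[
\mathfrak m(x;\lambda,\mu,\tau):=\dist\Big(0,\ \sum_{l=1}^p\lambda_l\partial f_l(x)+\sum_{i=1}^m\mu_i\partial g_i(x)+\sum_{j=1}^r\tau_j[\partial h_j(x)\cup\partial(-h_j)(x)]\Big).
\]

\begin{definition}
A point $y$ is an {\em $(\eps,\theta)$-AKKT point} of \eqref{MOP} if $V(y)\le\theta$ and there is $(\lambda,\mu,\tau)\in\R^p_+\times\R^m_+\times\R^r$ such that $\sum_l\lambda_l=1$, $\mathfrak m(y;\lambda,\mu,\tau)\le\eps$, and $\mu_i=0$ whenever $g_i(y)<-\theta$.
\end{definition}

A feasible point satisfies the AKKT condition of \cite{TYW} exactly when it is a limit of $(\eps_k,\theta_k)$-AKKT points with $\eps_k,\theta_k\to0$. For $p=1$ and $m=r=0$, the definition reduces to $\dist(0,\partial f(y))\le\eps$.

\begin{definition}
For $\Delta>0$, let $\mathcal P(\Delta)$ be the class of problems \eqref{MOP} on $\R^n$, with arbitrary $p,m,r$, such that each $f_l$ and the map $(g,h)$ are $1$-Lipschitz, the origin is feasible, and
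\[
\phi(x):=\max_l\,[f_l(x)-f_l(0)]\ge-\Delta\quad\text{for all }x\in\R^n.
\]
A {\em deterministic algorithm} chooses query points one at a time as functions of the earlier answers, and then returns a point $\hat x$. The answer to a query is the germ of $(f,g,h)$ at that point, so it includes values and subdifferentials. We denote by $\NN=\NN(\eps,\theta,\delta,\Delta)$ the least number of queries with which such an algorithm returns, for every problem in $\mathcal P(\Delta)$, a point within distance $\delta$ of an $(\eps,\theta)$-AKKT point.
\end{definition}

In all theorems below we assume that $0<\eps\le1/4$, $\theta>0$ and $0<\delta\le\Delta/(8\eps)$. We put
\[
L:=\log\frac{\Delta}{\eps\delta}\ge3,\qquad\Lambda:=1+\frac{4\Delta}{\theta}.
\]
The algorithm rests on the following lemma.

\begin{lemma}\label{lem:trap}
Let $\Phi\colon\R^n\to\R$ be $1$-Lipschitz with $\Phi(0)=0$ and $\Phi\ge-\Delta$, and let $0<\eps\le1$. Let $I_1,I_2,\dots$ be a finite or infinite sequence of nonnegative integers with $\sum_j4^{-I_j}\le1$. There is a deterministic procedure that constructs compact convex sets $\Omega_0\supset\Omega_1\supset\cdots$ with $\diam\Omega_j\le2^{4-j}\Delta/\eps$, each containing a point $y$ such that
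\begin{equation}\label{eq:good}
\Phi(y)\le0,\qquad\dist(0,\partial\Phi(y))\le\eps.
\end{equation}
Passing from $\Omega_{j-1}$ to $\Omega_j$ takes at most $C(2^{I_j}/\eps)^{n-1}$ values of $\Phi$.
\end{lemma}

\begin{proof}
Put $\sigma=\eps/4$ and $K=8\sqrt n$. We maintain a compact convex set $\Omega$, a point $z\in\Omega$, an {\em apex} $a\ne z$, and a function
\[
\Psi=\Phi+\sigma\|\cdot-a\|+\chi,
\]
where $\chi$ is explicitly known and $3\sigma$-Lipschitz. They will satisfy
\begin{equation}\label{eq:inv}
\Psi\ge\Phi,\qquad\Psi(z)\le0,\qquad\Psi>\Psi(z)\ \text{ on }\bd\Omega.
\end{equation}
By \eqref{eq:inv}, a minimizer $y$ of $\Psi$ on $\Omega$ is an interior point. As $\Psi-\Phi$ is $\eps$-Lipschitz, Proposition \ref{prop:calc} then gives \eqref{eq:good}.

We start with $\rho=16\Delta/\eps$, $\Omega=\BB(0,\rho/2)$, $z=0$, any $a$ with $\|a\|=K\rho$, and $\chi(x)=2\sigma\|x\|-\sigma\|a\|$. Then $\Psi(x)\ge\Phi(x)+\sigma\|x\|$ and $\Psi(0)=0$, so \eqref{eq:inv} holds.

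Write $u=(z-a)/\|z-a\|$, and call the line through $a$ and $z$ the {\em axis}. We use three operations:
\begin{enumerate}
\item[(a)] move $z$ to a point of $\Omega$ at which $\Psi$ is not larger;
\item[(b)] add a positive multiple of $\|\cdot-z\|$ to $\chi$;
\item[(c)] {\em advance the apex} by $t<\|z-a\|$, that is, replace $a$ by $a+tu$ and $\chi$ by $\chi+\sigma t$.
\end{enumerate}
Operations (b) and (c) keep $\Psi(z)$ fixed and do not decrease $\Psi$ anywhere. Hence all three preserve \eqref{eq:inv}. More precisely, let $\vartheta_s$ be the angle between $u$ and $x-a-su$. For $x$ off the axis, (c) increases $\Psi(x)$ by
\begin{equation}\label{eq:gain}
\sigma\int_0^t(1-\cos\vartheta_s)\,ds\ \ge\ \frac\sigma2\int_0^t\sin^2\vartheta_s\,ds\ =\ \frac\sigma2\int_0^t\frac{\dist(x,\text{axis})^2}{\|x-a-su\|^2}\,ds.
\end{equation}
Note that (c) does not change the Lipschitz constant of $\chi$.

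We now describe stage $j$, writing $I=I_j$. It begins with $\diam\Omega\le\rho$ and $\|z-a\|=K\rho$. Choose an orthonormal basis $w_1,\dots,w_n$ with $\langle w_k,u\rangle=1/\sqrt n$ for all $k$. Take a cubic grid of side $\rho/(6\sqrt n)$ with faces normal to these vectors. At most $C$ of its hyperplanes meet $\Omega$; let $\Sigma$ be the part of $\Omega$ that they cover. For $i=0,\dots,I$ put
\[
\rho_i=2^{-i}\rho,\qquad t_i=2^{(i-I)/2}\rho/4,\qquad\nu_i=\frac{\sigma t_i4^{-i}}{64K^2}.
\]
In round $i$, evaluate $\Phi$ on a maximal $\nu_i$-separated subset of $\{x\in\Sigma:\dist(x,\text{axis})\le\rho_i\}$. Among these points and $z$, take one with least $\Psi$ as the new $z$. Then advance the apex by $t_i$ toward this point.

Since $\sum_it_i<\rho$, the vector $z-a$ stays within $2\rho$ of its value at the start of the stage, and $u$ stays within $4/K$ of its value at that time. Thus $\langle w_k,u\rangle\ge1/(2\sqrt n)$ in all rounds, and $\Omega$ stays within distance $2K\rho$ of the apex. In particular, the points of a grid hyperplane within distance $\rho_i$ of the axis lie in an $(n-1)$-dimensional ball of radius $2\sqrt n\rho_i$. The number of evaluations in the stage is therefore at most
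\[
C\sum_{i=0}^I(\rho_i/\nu_i)^{n-1}\le C\sum_{i=0}^I\big(2^{(I+i)/2}/\sigma\big)^{n-1}\le C(2^I/\eps)^{n-1}.
\]

We claim that, before round $i$, we have $\Psi\ge\Psi(z)$ at all points of $\Sigma$ farther than $\rho_i$ from the axis. For $i=0$ there are no such points. Suppose that the claim holds for $i$. Since $\Psi$ is $2$-Lipschitz, after $z$ is moved we have
\begin{equation}\label{eq:net}
\Psi\ge\Psi(z)-2\nu_i\quad\text{on }\Sigma.
\end{equation}
By \eqref{eq:gain}, advancing the apex then raises $\Psi$ by at least $\sigma t_i(\rho_i/2)^2/(8K^2\rho^2)=2\nu_i$ at all points of $\Sigma$ farther than $\rho_i/2$ from the new axis. This proves the claim.

After the last round, \eqref{eq:net} holds with $2\nu_I<\sigma4^{-I}\rho/(6\sqrt n)$. Add $\sigma4^{-I}\|\cdot-z\|$ to $\chi$. The assumption on the $I_j$ keeps $\chi$ $3\sigma$-Lipschitz. Let $Q$ be a cube of $3^n$ grid cells whose middle cell contains $z$. Then $\Omega\cap\bd Q\subset\Sigma$ and $\dist(z,\bd Q)\ge\rho/(6\sqrt n)$, so $\Psi>\Psi(z)$ on $\Omega\cap\bd Q$. Thus \eqref{eq:inv} holds for $\Omega\cap Q$, which has diameter at most $\rho/2$. We replace $\Omega$ by this set, advance the apex until $\|z-a\|=K\rho/2$, and begin the next stage with $\rho/2$ in place of $\rho$.
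\end{proof}

\begin{theorem}\label{thm:upper}
One has
\[
\NN\le C\,(\Lambda/\eps)^{n-1}L^{(n+1)/2},
\]
and this bound is achieved by an algorithm that uses only values of $f$, $g$ and $h$. Moreover, with $b=4\Delta/\theta^2$, the $(\eps,\theta)$-AKKT point $y$ within distance $\delta$ of the output and its multipliers can be chosen so that
\begin{enumerate}
\item[\rm(E1)] $\mu_i=b\,g_i(y)_+$ and $\tau_j=b\,|h_j(y)|$ for all $i$ and $j$;
\item[\rm(E2)] $f_l(y)-f_l(0)+\frac12\big[\sum_i\mu_ig_i(y)+\sum_j\tau_j|h_j(y)|\big]\le0$ for all $l$.
\end{enumerate}
\end{theorem}

\begin{proof}
We truncate the quadratic penalty used in \cite{TYW} and put $\Phi=\phi+\frac b2\min\{V,\theta\}^2$. This function is $\Lambda$-Lipschitz, with $\Phi(0)=0$ and $\Phi\ge-\Delta$. Apply Lemma \ref{lem:trap} to $\Phi/\Lambda$, $\Delta/\Lambda$ and $\eps/\Lambda$, using $J=\lceil L\rceil+4$ stages and $I_j=\lceil\frac12\log J\rceil$. This takes at most $CJ(\Lambda\sqrt J/\eps)^{n-1}$ evaluations. Return any point of $\Omega_J$.

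The set $\Omega_J$ has diameter at most $\delta$ and contains a point $y$ satisfying \eqref{eq:good}. If $V(y)\ge\theta$, then $\Phi(y)\ge-\Delta+2\Delta>0$, which is impossible. So $V(y)<\theta$, and $\Phi=\phi+\frac b2V^2$ near $y$. Proposition \ref{prop:calc} now yields $\lambda\in\R^p_+$ with $\sum_l\lambda_l=1$ and $\mathfrak m(y;\lambda,\mu,\tau)\le\eps$, where $\mu$ and $\tau$ are given by (E1). Finally, (E2) is the inequality $\Phi(y)\le0$.
\end{proof}

\begin{remark}
\begin{enumerate}
\item[(i)] The data are used only on $\BB(0,8\Delta/\eps)$. By rescaling, the theorem covers locally Lipschitz data with a known Lipschitz constant $\ell\ge1$ on this ball, at the cost of a factor $\ell^{n-1}$.
\item[(ii)] The accuracy $\delta$ need not be fixed in advance. If $2^{I_j}$ is a large enough multiple of $\sqrt j\log(j+1)$, rounded up to a power of $2$, then the sets $\Omega_j$ shrink to a single point. It satisfies \eqref{eq:good} because the graph of $\partial\Phi$ is closed. So it is itself an $(\eps,\theta)$-AKKT point.
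\item[(iii)] As $\eps,\theta,\delta\to0$, every cluster point of the outputs satisfies the AKKT condition with multipliers of the form (E1). By \cite[Theorem 3.3]{TYW}, it is a KKT point if the quasi-normality constraint qualification holds there.
\end{enumerate}
\end{remark}

We turn to lower bounds. The first shows that the power of $\Lambda/\eps$ in Theorem \ref{thm:upper} cannot be reduced.

\begin{theorem}\label{thm:cone}
\begin{enumerate}
\item[\rm(i)] One has $\NN\ge c\,\eps^{1-n}$, already for problems with $p=1$ and $m=r=0$.
\item[\rm(ii)] If $\delta\le\theta$, then $\NN\ge c\,(\Lambda/\eps)^{n-1}$, already for problems with $p=1$, $m\le1$ and $r=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathbf e=(1,0,\dots,0)$, $\mathcal U=\{u:\|u\|=1,\ u_1\ge3/4\}$ and $0<\kappa\le1/2$. Let $Q\subset\R^n$ have at most $\max\{2,c\kappa^{1-n}\}$ points, with $c$ small. A spherical cap of angular radius $\arcsin\kappa$ has measure at most $C\kappa^{n-1}$, and a single such cap cannot cover $\mathcal U$. So for each $q\in Q$ some $u_q\in\mathcal U$ makes an angle greater than $\arcsin\kappa$ with every vector $q'-q$, $q'\in Q\setminus\{q\}$. Consequently $\|q'-q-tu_q\|\ge\kappa'\max\{t,\|q'-q\|\}$ for all $t\ge0$, with some $\kappa'>\kappa$. For small $\rho\in(0,\delta)$, the unit speed paths
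\[
\gamma_q(t)=q+\min\{t,\rho\}\,\mathbf e+(t-\rho)_+u_q,\qquad t\ge0,
\]
therefore satisfy
\begin{equation}\label{eq:paths}
\|\gamma_q(t)-q\|\ge3t/4,\qquad\|\gamma_q(t)-q'\|>\kappa\max\{t,\|q'-q\|\}\quad(q'\in Q\setminus\{q\}).
\end{equation}
In both parts the answers are fixed in advance, and $Q$ consists of the queries, the origin and the output $\hat x$. We show that the algorithm fails if $Q$ is as small as above. This gives $\NN\ge\max\{1,c\kappa^{1-n}-2\}\ge c\kappa^{1-n}/3$.

(i) Take $\kappa=2\eps$, and answer a query $q$ with the germ of $x\mapsto\min_{t\ge0}(\|x-q-t\mathbf e\|-\kappa t)$. The points $\gamma_q(\delta)$ and $\gamma_q(4\delta)$ are $3\delta$ apart, so we can choose $t_q\in\{\delta,4\delta\}$ with $\gamma_q(t_q)\notin\BB(\hat x,\delta)$. Put
\[
f(x)=\min\{\|x-\gamma_q(t)\|-\kappa t:\ q\in Q,\ 0\le t\le t_q\}.
\]
By \eqref{eq:paths}, at $x=q$ the minimum is attained only by $(q,0)$. For $x$ near $q$ it is thus attained on $\gamma_q$ with $t<\rho$, so $f$ has the announced germs. Also $f$ is $1$-Lipschitz, $f(0)=0$ and $f\ge-8\eps\delta\ge-\Delta$.

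Let $x$ differ from all the points $\gamma_q(t_q)$, and let $(q,t)$ attain the minimum at $x$. If $\gamma_q(t)\ne x$, then $f$ decreases at rate $1$ toward $\gamma_q(t)$. Otherwise it decreases at rate at least $\kappa$ along $\gamma_q$. By Proposition \ref{prop:slope}, $\dist(0,\partial f(y))\ge2\eps$ on $\BB(\hat x,\delta)$.

(ii) If $\theta\ge\Delta/4$, then $\Lambda\le17$ and (i) applies. Otherwise take $\kappa=8\eps\theta/\Delta$, so that $\kappa\le1/2$ and $1/\kappa\ge\Lambda/(40\eps)$. Let $f(x)=\max\{-2\eps x_1,-\Delta\}$. For the constraint, answer a query $q$ with the germ of $x\mapsto\kappa q_1+\dist(x,q+\R_+\mathbf e)$. By \eqref{eq:paths}, the $1$-Lipschitz function
\[
g(x)=\min\{\kappa q_1+\|x-\gamma_q(t)\|:\ q\in Q,\ t\ge0\}
\]
has these germs at all points of $Q$. In particular, $g(0)=0$.

If $(q,t)$ attains the minimum at $x$, then $g$ does not increase when $x$ moves slightly in the direction of the right derivative of $\gamma_q$ at $t$. By Proposition \ref{prop:slope}, every $\xi\in\partial g(y)$ has $\langle\xi,u\rangle\le0$ for some $u\in\mathcal U$. Hence $\|-2\eps\mathbf e+\mu\xi\|\ge3\eps/2$ for all $\mu\ge0$, and every $(\eps,\theta)$-AKKT point has $y_1\ge\Delta/(2\eps)$. If such a point were in $\BB(\hat x,\delta)$, we would get $g(y)\ge\kappa\hat x_1-\delta\ge4\theta-2\delta>\theta$, a contradiction.
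\end{proof}

Our main lower bound concerns the exponent of $L$. The hard function has a network of narrow channels at each of many scales, and near each query the adversary tilts these channels downhill. The next lemma does this at one scale. One may think of $D(e)$ as the depth at which the channel $e$ starts, of $\varsigma(e)$ as the depth gained along it, and of $E_k(e)$ as the part of the depth that is visible only within distance about $B^k$ of $e$.

Put $d=n-1$ and $c_0=(32\cdot21^n6^d)^{-1}$. Let $B$ and $K$ be positive integers with $P:=\lfloor c_0B^d\rfloor\ge2$, and put
\begin{equation}\label{eq:par}
A=2B,\qquad N=P^K,\qquad H=(d+1)K+1,\qquad M=20\cdot2^{dK}A^{K+2}.
\end{equation}
For $0\le i\le H$, let $G_i$ be the directed graph with vertex set $\mathbb Z\times\{0,\dots,B^{H-i}-1\}^d$ and with edges $(s,w)\to(s+1,w')$ whenever $\|w-w'\|_\infty\le1$. Such an edge lies in {\em column} $s$. We regard the edges of $G_0$ as segments in $\R^n$, and we say that $e'$ {\em follows} $e$ if it starts where $e$ ends.

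\begin{lemma}\label{lem:game}
There are a set $\mathcal E$ of edges of $G_0$, with an edge in every column, and a deterministic rule with the following properties. The rule receives up to $N$ points of $\R^n$, one at a time. For each $e\in\mathcal E$ it maintains numbers $E_0(e),\dots,E_{dK}(e)$, with sum $D(e)$, and a sign $\varsigma(e)\in\{-1,1\}$. Initially and after each point is processed:
\begin{enumerate}
\item[\rm(a)] $0\le E_k(e)\le MB^k$ for all $e$ and $k$;
\item[\rm(b)] every $e\in\mathcal E$ is followed by some $e'\in\mathcal E$ with $D(e')\ge D(e)+\varsigma(e)+1$;
\item[\rm(c)] $\varsigma(e)=1$ if a received point lies within distance $5$ of $e$.
\end{enumerate}
In addition:
\begin{enumerate}
\item[\rm(d)] processing a point does not change $E_k(e)$ if an earlier point lies within distance $5B^k$ of $e$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each received point $q$ will carry a {\em rank} $\rk q\in\{0,\dots,dK\}$, which never decreases, and has {\em weight} $P^{\rk q}$. We first construct a subgraph of $G_0$ that keeps away from these points according to their ranks.

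{\em Step 1: Blocked and open vertices.} For a vertex $v=(s,w)$ of $G_i$ put $\bar v=(A^is,B^iw)$. On $\R\times\R^d$ define the norm $|(s,w)|_i=\max\{|s|/A^i,\|w\|_\infty/B^i\}$, and note that $|\cdot|_{i+1}\le\frac12|\cdot|_i$. A point $q$ {\em counts for} $v$ if $|q-\bar v|_i\le10$ and $\rk q\ge i-K$. Call $v$ {\em blocked} if the points that count for it have total weight at least $P^i$. No vertex of $G_H$ is blocked, since $H-K>dK$.

The {\em gate} of a vertex $U=(s,w)$ of $G_{i+1}$ is the set $\{As\}\times(Bw+\{0,\dots,B-1\}^d)$ of vertices of $G_i$. Let $U\to U'$ be an edge, and let $v=(As,w^0)$ and $v'=(As+A,w^1)$ belong to the two gates. The {\em route} from $v$ to $v'$ is
\[
\big(As+t,\ \lfloor(1-t/A)w^0+(t/A)w^1\rfloor\big),\qquad t=0,\dots,A,
\]
with the floor taken coordinatewise. It is a path in $G_i$ because $\|w^0-w^1\|_\infty<A$. Each of its vertices $v''$ satisfies $|\bar v''-\bar U|_{i+1}\le2$. A route is {\em free} if it has no blocked vertex. A vertex $v$ in the gate of $U$ is {\em open} if $U$ is unblocked and, for every edge $U\to U'$, free routes lead from $v$ to at least $3/4$ of the gate of $U'$.

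We claim that {\em at least $3/4$ of the gate of an unblocked vertex $U$ is open.} A point that counts for a vertex on a route from the gate of $U$ satisfies $|q-\bar U|_{i+1}\le7$. So it either counts for $U$ or has rank exactly $i-K$. The total weight of these points is at most $P^{i+1}+NP^{i-K}\le2P^{i+1}$. Each counts for at most $21^n$ vertices of $G_i$. Hence the routes from this gate contain at most $2\cdot21^nP$ blocked vertices.

Fix $U'$, and choose $v$ and $v'$ uniformly and independently. One of $t/A$ and $1-t/A$ is at least $1/2$, so the route visits a given vertex with probability at most $(2/B)^d$. It therefore fails to be free with probability at most $2\cdot21^nP(2/B)^d\le3^{-d}/16$. Markov's inequality and a union bound over the at most $3^d$ choices of $U'$ prove the claim.

{\em Step 2: The networks.} Put $\Gamma_H=G_H$. Let $\Gamma_i\subset G_i$ be the union, over all edges $U\to U'$ of $\Gamma_{i+1}$, of the free routes between open vertices of the two gates. Two subsets of a gate, each containing $3/4$ of it, must intersect. Downward induction on $i$ thus gives the following facts. Every vertex of $\Gamma_i$ is unblocked and has an outgoing edge in $\Gamma_i$. Every open vertex in the gate of a vertex of $\Gamma_{i+1}$ belongs to $\Gamma_i$. Finally, $\Gamma_i$ has an edge in every column.

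For a vertex $v$ of $\Gamma_0$ there is a vertex $U$ of $\Gamma_k$ with $|v-\bar U|_k\le2(1+\frac12+\cdots)=4$. As $U$ is unblocked, a point $q$ of rank at least $k$ has $|q-\bar U|_k>10$, so $\|q-v\|_\infty>6B^k$. Therefore
\begin{equation}\label{eq:clear}
\dist(q,e)>5B^k\quad\text{for every edge $e$ of $\Gamma_0$ and every $q$ with }\rk q\ge k.
\end{equation}

{\em Step 3: Updates.} {\em Update $0$} adds a new point of rank $0$. For $k\ge1$, {\em update $k$} raises all ranks below $k$ to $k$. Let $\Gamma_i$ and $\Gamma_i'$ be the networks before and after update $k$. Blocked vertices stay blocked, so $\Gamma'_i\subset\Gamma_i$. Also $\Gamma_i'=\Gamma_i$ for $i\ge k+K+1$, because points of rank at most $k$ do not count at those levels.

Suppose that every vertex of $\Gamma_{i+1}$ reaches $\Gamma'_{i+1}$ by a path in $\Gamma_{i+1}$ of length at most $\ell$. From a vertex of $\Gamma_i$, follow its route to an open vertex in the gate of some vertex $U$ of $\Gamma_{i+1}$. Take a path of length at most $\ell$ from $U$ to $\Gamma'_{i+1}$, and extend it by one edge of $\Gamma'_{i+1}$. We can follow this path by free routes between open vertices. By Step 1, the last of these vertices can be chosen to remain open after the update, and then it belongs to $\Gamma'_i$. This takes at most $A(\ell+2)$ steps. By induction, every vertex of $\Gamma_0$ reaches $\Gamma_0'$ within $\Gamma_0$ in at most $4A^{k+K+1}$ steps.

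Put $Y_k=5A^{k+K+1}$. For an edge $e$ of $\Gamma_0'$ let $\ell(e)=0$. For any other edge $e$ of $\Gamma_0$, let $\ell(e)$ be one plus the length of a shortest path in $\Gamma_0$ from the end of $e$ to a vertex of $\Gamma_0'$. Then $\ell(e)\le Y_k$, and every edge of $\Gamma_0$ outside $\Gamma'_0$ is followed by an edge $e'$ of $\Gamma_0$ with $\ell(e')=\ell(e)-1$.

{\em Step 4: The rule.} Let $\mathcal E$ be the edge set of $\Gamma_0$ before any point arrives. Initially all $E_k(e)$ are $0$ and all signs are $-1$. When the $t$-th point arrives, perform updates $k=0,1,2,\dots$ in this order, as long as $B^k$ divides $t$. Since $N\le B^{dK}$, no rank exceeds $dK$. With update $k$, do the following:
\begin{itemize}
\item for every edge $e$ of $\Gamma_0$, add $2(Y_k-\ell(e))$ to $E_{\max\{k-1,0\}}(e)$;
\item give the sign $1$ to the edges of $\Gamma_0$ outside $\Gamma_0'$;
\item if $k\ge1$, for every edge $e$ of $\Gamma_0'$, add $E_{k-1}(e)$ to $E_k(e)$ and then reset $E_{k-1}(e)$ to $0$.
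\end{itemize}
The edges of the current network always have sign $-1$ and a common value of $D$, so (b) holds for them. When an edge $e$ leaves the network, it is followed by some $e'$ with $D(e')=D(e)+2$. From then on $D(e)$ is constant and $D(e')$ does not decrease. This proves (b).

Property (c) follows from \eqref{eq:clear} with $k=0$. The number $E_k(e)$ changes only when $e$ belongs to a network for which all earlier points have rank at least $k$. So \eqref{eq:clear} also gives (d).

Finally, $E_0+\dots+E_k$ vanishes on the current network initially and after each $B^{k+1}$ points. During the next $B^{k+1}$ points it grows only through updates $i\le k+1$, and update $i$ occurs at most $B^{k+1-i}$ times. Hence
\[
E_k(e)\le\sum_{i=0}^{k+1}2B^{k+1-i}Y_i\le20A^{k+K+2}\le MB^k,
\]
which is (a).
\end{proof}

\begin{theorem}\label{thm:lower}
Already for problems with $p=1$ and $m=r=0$, one has
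\[
\NN\ge c\,\eps^{1-n}L^{(n+1)/2}\,2^{-C\sqrt{\log(L/\eps)}}.
\]
\end{theorem}

\begin{proof}
Let $J\ge8$ be an integer and let $B,K$ be as in Lemma \ref{lem:game}. All three will be chosen in Step 5. Put
\[
\eta=\frac{4\eps}J,\qquad\alpha=\frac1{\sqrt{dJ}},\qquad S=\Big\lceil\frac{4B^H}\eta\Big\rceil,\qquad T_j=\Delta S^{-j},
\]
and assume that
\begin{equation}\label{eq:cond}
(M+2)\eta\le\alpha/4,\qquad\delta\le\Delta S^{-J-1}.
\end{equation}
Then $\eta\le1/8$, $\alpha\le1/2$, $S\ge16/\alpha$ and $2\delta\le\alpha T_J$. We treat the output $\hat x$ as a last query. In Steps 1--4 we show that an algorithm fails if it makes at most $J(N-1)/16$ queries in all.

{\em Step 1: A tree of tracks.} The {\em track} of generation $0$ is $\gamma_0(t)=(t,0,\dots,0)$, $t\in\R$. A track of generation $j\ge1$ will be an affine map from an interval of length $T_j$ into $\R^n$. The distance to a track means the distance to its image.

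Let $\gamma$ be a track of generation $j-1$, where $1\le j\le J$, with initial time $t_0$ (for $\gamma_0$ take $t_0=0$). Fix a linear isometry $O$ from $\R^d$ onto $\dot\gamma^\perp$, and put
\[
\iota_\gamma(s,w)=\gamma(t_0)+T_j(s\dot\gamma+\alpha Ow).
\]
Each edge $(s,w)\to(s+1,w')$ of $\mathcal E$ with $0\le s<S$ (with any $s$ if $j=1$) defines a {\em child} of $\gamma$. It is the track that goes from $\iota_\gamma(s,w)$ to $\iota_\gamma(s+1,w')$ during $[t_0+sT_j,\,t_0+(s+1)T_j]$.

The velocity of a child differs from $\dot\gamma$ by an orthogonal vector of squared norm at most $d\alpha^2=1/J$. Hence all speeds lie in $[1,\sqrt2]$. In particular, $\iota_\gamma$ is an affine bijection that multiplies distances by at least $\alpha T_j$. At equal times, a child of generation $j$ is within $B^HT_j\le\eta T_{j-1}/4$ of its parent.

A {\em mark} is a tuple $\omega=(\gamma_1,\dots,\gamma_J;t)$, where each $\gamma_j$ is a child of $\gamma_{j-1}$ and $t$ lies in the interval of $\gamma_J$. Its position is $z_\omega=\gamma_J(t)$. Summing the last estimate gives
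\begin{equation}\label{eq:close}
\|z_\omega-\gamma_j(t)\|\le\eta T_j/2\qquad(0\le j\le J).
\end{equation}
Since $\mathcal E$ meets every column, any track and any time in its interval can be completed to a mark.

{\em Step 2: The function.} Every track of generation less than $J$ runs its own copy of the rule of Lemma \ref{lem:game}. This copy assigns numbers $E_k$ and a sign $\varsigma$ to each of its children. For a mark $\omega$, let $t_j$ be the initial time of $\gamma_j$. For $1\le j\le J$ define
\[
a_{j0}(\omega)=\eta T_j(E_0(\gamma_j)+1)+\eta\,\varsigma(\gamma_j)(t-t_j),\qquad a_{jk}(\omega)=\eta T_jE_k(\gamma_j)\quad(1\le k\le dK).
\]
Put $W_{jk}=\alpha T_jB^k$ for $0\le k\le dK$. Any two of these radii differ by a factor of at least $2$. By (a) and \eqref{eq:cond}, we have $0\le a_{jk}\le W_{jk}/4$. In particular,
\begin{equation}\label{eq:tail}
\sum_{i>j}\sum_ka_{ik}(\omega)\le B^HT_{j+1}\le\eta T_j/4\qquad(0\le j\le J).
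\end{equation}
Let $\beta(\rho)=\min\{1,(2-2\rho)_+\}$, which equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. Define
\[
\varphi_\omega(\rho)=\frac\rho2-\sum_{j,k}a_{jk}(\omega)\,\beta(\rho/W_{jk}),\qquad f(x)=\min_\omega\varphi_\omega(\|x-z_\omega\|).
\]
The minimum is attained, because marks with $t$ in a compact interval form a compact set and $\|z_\omega\|\to\infty$ as $|t|\to\infty$. The intervals $(W_{jk}/2,W_{jk})$ are disjoint, so all slopes of $\varphi_\omega$ lie in $[1/2,1]$. Thus $f$ is $1$-Lipschitz. By \eqref{eq:close} and \eqref{eq:tail} with $j=0$, we have $f(0)\le\eta\Delta/4$ and $f\ge-\eta\Delta/4$. So at every moment $f$ defines a problem in $\mathcal P(\Delta)$.

{\em Step 3: The answers.} Call a copy {\em exhausted} once it has received $N$ points. When a query $q$ arrives, the copy of each track $\gamma$ of generation $j-1$ receives it, in the form $\iota_\gamma^{-1}(q)$, unless
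\begin{itemize}
\item the copy is exhausted, or
\item $\dist(q,\gamma)>T_{j-1}$, or
\item $q$ is within distance $\alpha T_j$ of a query that this copy has already received.
\end{itemize}
After all copies have been updated, we answer with the germ of the current function $f$ at $q$.

We check that later queries do not alter this answer. Suppose that the copy of $\gamma$ later changes $E_k(\gamma')$ for a child $\gamma'$, or changes its sign, in which case we put $k=0$. Then this copy was not exhausted when $q$ arrived. If it received $q$, or had received a query within $\alpha T_j$ of $q$, then (c) and (d) give $\dist(q,\gamma')\ge5W_{jk}-\alpha T_j\ge4W_{jk}$. Otherwise $\dist(q,\gamma')\ge(1-\eta/4)T_{j-1}\ge4W_{jk}$, because $W_{jk}\le\eta T_{j-1}/4$.

The change affects only the term $(j,k)$ of marks that contain $\gamma'$. By \eqref{eq:close}, their positions are within $W_{jk}$ of $\gamma'$, and this term vanishes at distance $W_{jk}$ or more from the position. Hence $f$ is unchanged on $\BB(q,2\alpha T_J)$. All answers therefore agree with the final function $f$, which we consider from now on.

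{\em Step 4: Descent near the output.} Let $\|x-\hat x\|<2\delta$, and let $\omega=(\gamma_1,\dots,\gamma_J;t)$ attain the minimum at $x$. If $z_\omega\ne x$, then $f$ decreases at rate at least $1/2\ge2\eps$ as $x$ moves toward $z_\omega$. Suppose now that $z_\omega=x$.

First, $t$ is not the final time of $\gamma_J$. Otherwise, let $j\ge1$ be the least index for which $t$ is the final time of $\gamma_j$. Then $t$ is not the final time of $\gamma_{j-1}$. So (b) provides a child $\gamma'_j$ of $\gamma_{j-1}$ that starts from $\gamma_j(t)$ at time $t$ and has $D(\gamma_j')\ge D(\gamma_j)+\varsigma(\gamma_j)+1$. Complete it to a mark $\omega'$ with time $t$. By \eqref{eq:close},
\[
\|x-z_{\omega'}\|\le\eta T_j\le W_{j0}/2,
\]
so the factors $\beta$ of generations at most $j$ equal $1$ at this distance. The coefficients of generations below $j$ are the same for $\omega$ and $\omega'$, while
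\[
\sum_ka_{jk}(\omega')-\sum_ka_{jk}(\omega)=\eta T_j\big(D(\gamma'_j)-D(\gamma_j)-\varsigma(\gamma_j)\big)\ge\eta T_j.
\]
With \eqref{eq:tail}, this gives $\varphi_{\omega'}(\|x-z_{\omega'}\|)-\varphi_\omega(0)\le\eta T_j(\frac12-1+\frac14)<0$, contrary to the choice of $\omega$.

Second, at most $J/4$ of the signs $\varsigma(\gamma_j)$ equal $-1$. Indeed, $\dist(\hat x,\gamma_j)\le2\delta+\eta T_j/2\le2\alpha T_j\le T_j$ for $0\le j\le J$. Unless the copy of $\gamma_{j-1}$ is exhausted, it has therefore received a query within $\alpha T_j$ of $\hat x$. That query is within $3\alpha T_j$ of $\gamma_j$, so $\varsigma(\gamma_j)=1$ by (c).

Now suppose that $j\ge2$ and that the copy of $\gamma_{j-1}$ is exhausted. Its $N$ queries are more than $\alpha T_j$ apart and lie within $(1+\sqrt2+\eta/2)T_{j-1}\le3T_{j-1}$ of $x$. So at least $N-1$ of them belong to the shell
\[
\{q:\ \alpha T_j/2<\|q-x\|\le3T_{j-1}\}.
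\]
Since $S\ge6/\alpha$, no point lies in more than two of these shells. The bound on the number of queries shows that at most $J/8$ indices $j\ge2$ have an exhausted copy. Including $j=1$, there are at most $1+J/8\le J/4$ negative signs.

By the first observation, we can replace $t$ by $t+\zeta$ in $\omega$ for small $\zeta>0$. By the second,
\[
f(\gamma_J(t+\zeta))\le f(x)-\eta\zeta\sum_{j=1}^J\varsigma(\gamma_j)\le f(x)-\eta\zeta J/2=f(x)-2\eps\zeta.
\]
The speed of $\gamma_J$ is at most $\sqrt2$. Proposition \ref{prop:slope} thus gives $\dist(0,\partial f(y))\ge\sqrt2\,\eps$ for all $y\in\BB(\hat x,\delta)$, and the algorithm fails. Hence $\NN+1>J(N-1)/16$. Since $N\ge2$, and $\NN\ge1$ by Theorem \ref{thm:cone}(i), we obtain
\begin{equation}\label{eq:JN}
\NN\ge JN/64.
\end{equation}

{\em Step 5: The parameters.} Put $X=L/\eps$, $R=\sqrt{\log X}$ and
\[
J=\Big\lfloor\frac{L}{4(n+2)\log X}\Big\rfloor.
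\]
If $J<8$, or if $X$ is bounded in terms of $n$, then $L^{(n+1)/2}\le C2^{CR}$ and Theorem \ref{thm:cone}(i) gives the result. So assume that $J\ge8$ and that $X$ is large.

Let $Z=\sqrt J/(32\sqrt d\,\eps)$. Then $c\sqrt{X/\log X}\le Z\le X$. Take $K=\lceil\sqrt{\log Z}\rceil$, and let $B$ be the largest integer for which $M\le Z$ in \eqref{eq:par}. As $X\to\infty$ we have $B\to\infty$, so $P\ge2$ and $P\ge c_0B^d/2$. Moreover $B\le Z^{1/K}\le2^R$, and $20\cdot2^{dK}(4B)^{K+2}>Z$ by the choice of $B$. Hence $B^K\ge Z2^{-CR}$ and
\begin{equation}\label{eq:N}
N\ge(c_0/2)^KB^{dK}\ge Z^d2^{-CR}.
\end{equation}

The first condition in \eqref{eq:cond} holds because $M+2\le2Z=\alpha/(4\eta)$. Next, $B^H\le Z^n$, so $S\le1+X^nJ/\eps\le X^{n+2}$. This gives $(J+1)\log S\le L/2$. Since $J\ge8$, we also have $\log(1/\eps)\le\log X\le L/2$. Therefore $(J+1)\log S\le L-\log(1/\eps)=\log(\Delta/\delta)$, which is the second condition.

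By \eqref{eq:JN} and \eqref{eq:N}, $\NN\ge c\,\eps^{1-n}J^{(n+1)/2}2^{-CR}$. As $J\ge cL/R^2$, the theorem follows.
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} together determine both exponents.

\begin{corollary}
Fix $n\ge2$, $\theta>0$ and $\Delta>0$. If $\eps\le1/4$, $L\ge3$ and $L/\eps\to\infty$, then
\[
\NN=\big(\eps^{1-n}L^{(n+1)/2}\big)^{1+o(1)}.
\]
In particular, for fixed $\eps\le1/4$, one has $\NN=(\log(1/\delta))^{(n+1)/2+o(1)}$ as $\delta\to0$.
\end{corollary}

Some comments on the scope of these results are in order.

\begin{remark}
\begin{enumerate}
\item[(i)] The tolerance $\eps$ cannot be removed. The functions in the proof of Theorem \ref{thm:cone}(i) have global minimizers. Letting $\eps\to0$ shows that no fixed number of deterministic queries suffices to come within distance $\delta$ of a point satisfying the exact AKKT condition, even when such a point exists.
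\item[(ii)] The Mordukhovich subdifferential is contained in the Clarke subdifferential. For unconstrained scalar problems, Theorem \ref{thm:upper} therefore also bounds the complexity of the task in \cite{KS1} and of Goldstein stationarity. Our lower bounds are proved only for the Mordukhovich subdifferential and for deterministic algorithms, and their hard instances have one objective.
\item[(iii)] Theorem \ref{thm:cone}(ii) shows that the power of $\Lambda$ is optimal, and Theorem \ref{thm:lower} shows that the powers of $1/\eps$ and $L$ are jointly optimal. We do not prove a single lower bound containing all three factors. We also count only oracle calls, and not the work of choosing the query points.
\end{enumerate}
\end{remark}

\begin{thebibliography}{99}

\bibitem{AHM} Andreani, R., Haeser, G., Mart\'inez, J.M.: On sequential optimality conditions for smooth constrained optimization. Optimization 60, 627--641 (2011)

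\bibitem{AMS} Andreani, R., Mart\'inez, J.M., Svaiter, B.F.: A new sequential optimality condition for constrained optimization and algorithmic consequences. SIAM J. Optim. 20, 3533--3554 (2010)

\bibitem{BS} Bentley, J.L., Saxe, J.B.: Decomposable searching problems I. Static-to-dynamic transformation. J. Algorithms 1, 301--358 (1980)

\bibitem{BM} Birgin, E.G., Mart\'inez, J.M.: Practical Augmented Lagrangian Methods for Constrained Optimization. SIAM, Philadelphia (2014)

\bibitem{BP} Borwein, J.M., Preiss, D.: A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. Trans. Amer. Math. Soc. 303, 517--527 (1987)

\bibitem{BMi} Bubeck, S., Mikulincer, D.: How to trap a gradient flow. arXiv:2001.02968 (2020)

\bibitem{Buc} Buczolich, Z.: Solution to the gradient problem of C.E. Weil. Rev. Mat. Iberoam. 21, 889--910 (2005)

\bibitem{CMO} Cutkosky, A., Mehta, H., Orabona, F.: Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. In: Proceedings of ICML (2023)

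\bibitem{DY} Ding, Y., Yuan, Y.: Exponential deterministic query complexity of Goldstein stationarity. arXiv:2609.38082 (2026)

\bibitem{Eke} Ekeland, I.: On the variational principle. J. Math. Anal. Appl. 47, 324--353 (1974)

\bibitem{GJN} Giorgi, G., Jim\'enez, B., Novo, V.: Approximate Karush--Kuhn--Tucker condition in multiobjective optimization. J. Optim. Theory Appl. 171, 70--89 (2016)

\bibitem{GJ} Grimmer, B., Jia, Z.: Goldstein stationarity in Lipschitz constrained optimization. arXiv:2310.03690 (2023)

\bibitem{HZ} Hollender, A., Zampetakis, M.: The computational complexity of finding stationary points in non-convex optimization. arXiv:2310.09157 (2023)

\bibitem{K1} Kornowski, G.: The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780 (2026)

\bibitem{K2} Kornowski, G.: The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837 (2026)

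\bibitem{KS1} Kornowski, G., Shamir, O.: Oracle complexity in nonsmooth nonconvex optimization. arXiv:2104.06763 (2021)

\bibitem{KS2} Kornowski, G., Shamir, O.: On the complexity of finding small subgradients in nonsmooth optimization. arXiv:2209.10346 (2022)

\bibitem{LTT} Llewellyn, D.C., Tovey, C., Trick, M.: Local optimization on graphs. Discrete Appl. Math. 23, 157--178 (1989)

\bibitem{Meh} Mehlitz, P.: Asymptotic regularity for Lipschitzian nonlinear optimization problems with applications to complementarity-constrained and bilevel programming. arXiv:2105.01985 (2021)

\bibitem{Mor} Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation I: Basic Theory. Springer, Berlin (2006)

\bibitem{TYW} Tuyen, N.V., Yao, J.-C., Wen, C.-F.: A note on approximate Karush--Kuhn--Tucker conditions in locally Lipschitz multiobjective optimization. Optim. Lett. 13, 163--174 (2019)

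\bibitem{Vav} Vavasis, S.A.: Black-box complexity of local minimization. SIAM J. Optim. 3, 60--80 (1993)

\bibitem{Zhang} Zhang, J., Lin, H., Jegelka, S., Sra, S., Jadbabaie, A.: Complexity of finding stationary points of nonconvex nonsmooth functions. In: Proceedings of ICML (2020)

\end{thebibliography}

\end{document}
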